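# PACKING, COVERING AND PARTITIONING WHEN EVERY NONSINGULAR SUBMATRIX IS BLOCK TRIANGULAR WITH SMALL BLOCKS

Claude

*Autonomous unpublished manuscript*

Call a 0-1 matrix *k-triangular* if each of its nonsingular square submatrices can be permuted into block triangular form with diagonal blocks of order at most $k$. The case $k=1$ is strong unimodularity. We show that 0-1 programs with packing, covering and partitioning constraints and a $k$-triangular matrix can be solved in time $f(k)$ times a fixed polynomial. The algorithm rests on a structure theorem: if the graph of a $k$-triangular matrix is connected and is not a composition of smaller graphs, then the matrix is totally unimodular or the graph has clique-width bounded in terms of $k$. Unit right-hand sides are essential. With right-hand sides 1 and 2, feasibility is NP-complete already for $k=3$.

## 1 INTRODUCTION

Let $A_1,A_2,A_3$ be 0-1 matrices, $w$ a rational vector and $e$ an all-ones vector. Our subject is the problem P:

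$$\max\ wx$$

$$\text{s.t.}\quad A_1x\le e,\qquad A_2x\ge e,\qquad A_3x=e,\qquad x\in\{0,1\}^n .$$

The three groups of rows are the *packing*, *covering* and *partitioning* constraints. Together they form the constraint matrix $A$.

Crama, Hammer and Ibaraki [6] gave a combinatorial algorithm for P when $A$ is *strongly unimodular* (SU), that is, when every nonsingular square submatrix can be permuted into triangular form (see also [3], [5]). For such a matrix, every basis of the linear relaxation can be solved one unknown at a time. We ask what remains of their result if every basis can be solved $k$ unknowns at a time.

Accordingly, a 0-1 matrix is *$k$-triangular* if every nonsingular square submatrix can be brought, by permuting rows and columns, into block triangular form with diagonal blocks of order at most $k$. For $k\le2$ these are the SU matrices. Every 0-1 matrix of rank at most $k$ is $k$-triangular. The edge-vertex incidence matrix of a graph is $k$-triangular exactly when the graph has no odd cycle of length greater than $k$. Hsu, Ikura and Nemhauser [11] solved weighted vertex packing on such graphs in polynomial time for fixed $k$. Their theorem and that of [6] are the closest earlier results known to us.

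Already for $k=3$, the class contains unbalanced matrices, and its subdeterminants and clique-width are unbounded. So it is not covered by the results on balanced matrices [9], on bounded subdeterminants [1], [8], or on bounded clique-width [4]. We prove the following.

- A $k$-triangular matrix whose graph is *prime* (connected, and not a composition of smaller graphs) is totally unimodular or has clique-width bounded in terms of $k$ (Proposition 10).
- For $k$-triangular matrices, P can be solved in time $f(k)$ times a polynomial independent of $k$ (Proposition 12).
- Deciding whether $Ax=b$ has a 0-1 solution is NP-complete for 3-triangular $A$ and $b\in\{1,2\}^m$ (Proposition 13).

For SU matrices, unit right-hand sides are only a convenience, because linear programming handles all integral ones. From $k=3$ on, tractability depends on them.

Section 2 collects the known results that we use. Section 3 proves the structure theorem. Section 4 combines it with the reduction step of [6], and Section 5 treats other right-hand sides.

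## 2 SURVEY OF PREVIOUS RESULTS

The *graph* $G$ of $A$ is bipartite. Its vertices are the rows and columns of $A$, and $r\sim c$ when $a_{rc}=1$. We write $N(v)$ for the set of neighbors of $v$, and $[u\sim v]$ for the 0-1 indicator of adjacency. For $S\subseteq V(G)$, the induced subgraph is $G[S]$ and the corresponding submatrix is $A[S]$. We call $S$ *nonsingular* if $A[S]$ is square and nonsingular; this includes the empty set. A *hole* is an induced cycle.

Properties of matrices are also attributed to their graphs. Being $k$-triangular is preserved under transposition and under taking induced subgraphs.

A *split* of a connected graph is an ordered partition $(X,Y)$ of its vertices, with $|X|,|Y|\ge2$, such that the edges between $X$ and $Y$ form a complete bipartite graph. If $xy$ is one of these edges, with $x\in X$, then $G$ is the *composition*, in the sense of [6], of the connected graphs $G[X+y]$ and $G[Y+x]$. A connected graph without a split is *prime*. Holes with at least six vertices are prime. Every split leaves at most one vertex of a prime induced subgraph on one of its two sides.

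Conforti and Rao [3] proved that prime SU graphs belong to the class of restricted unimodular graphs studied by Yannakakis [19]. Proposition 10 will take the place of this fact.

We use three facts on totally unimodular (TU) matrices [16, Chapters 19 and 20]. Composition, being a 2-sum, preserves total unimodularity. Total unimodularity can be tested in polynomial time. A 0-1 matrix that is not TU has a subdeterminant equal to $\pm2$.

For an edge $x_0y_0$, let $D(x_0,y_0)$ be the digraph on $V(G)-x_0-y_0$ with an arc $u\to v$ whenever

$$[u\sim v]\ne[u\sim y_0]\,[x_0\sim v]. \tag{1}$$

This device goes back to Cunningham [7]. Its shortest paths are a form of the blocking sequences of [2].

**Proposition 1** *(a) Let $X\ni x_0$ and $Y\ni y_0$ be disjoint. The edges between $X$ and $Y$ form a complete bipartite graph if and only if $D(x_0,y_0)$ has no arc from $X$ to $Y$.*

*(b) If $G$ is prime, then $D(x_0,y_0)$ is strongly connected.*

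Part (a) is immediate, since the two sides of (1) agree when $u=x_0$ or $v=y_0$. For (b), if $v$ were not reachable from $u$, then $x_0$ and the vertices reachable from $u$ would form one side of a split. The same argument finds a split in polynomial time when one exists.

Let $R$ be the set of rows, and let $\mathcal M$ be the matroid on $V(G)$ represented over the rationals by $[\,I\mid A\,]$, each row standing for its unit vector. A set $B$ is a basis of $\mathcal M$ if and only if the symmetric difference $B\triangle R$ is nonsingular.

**Proposition 2** [17], [18] *Let $G$ be prime, with at least four vertices.*

*(a) For distinct vertices $a,b,a',b'$ there is a set $J$, avoiding all four, such that $J+a+b$ and $J+a'+b'$ are bases.*

*(b) If $A$ is not TU, then for distinct vertices $a,b$ there are two further vertices $x,y$ and a set $J$, avoiding all four, such that $J$ together with any two of $a,b,x,y$ is a basis.*

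Here is the translation from the original statements; see [15] for terminology. The connectivity function of $\mathcal M$ at $X$ is the sum of the ranks of the two submatrices joining $X$ to its complement. Hence $\mathcal M$ is 3-connected when $G$ is prime. Part (a) is Tutte's linking theorem [18] for the pairs $\{a,b\}$ and $\{a',b'\}$. Part (b) is Seymour's theorem [17] that any two elements of a 3-connected nonbinary matroid lie in a $U_{2,4}$-minor. It applies because a binary $\mathcal M$ would be represented by $[\,I\mid A\,]$ modulo 2, which excludes a subdeterminant $\pm2$.

The *half-graph of order $t$* has vertices $r_1,\dots,r_t,c_1,\dots,c_t$ and edges $r_ic_j$ for $j\le i$. Its two *layers* are $\{r_1,\dots,r_t\}$ and $\{c_1,\dots,c_t\}$. The graph $tP_t$ consists of $t$ disjoint paths with $t$ vertices each. Its $i$-th *layer* consists of the $i$-th vertices of the paths. A *flip* of either graph is obtained by choosing some pairs of layers, possibly none, and complementing the adjacency between the two layers of each chosen pair. A layer may be paired with itself.

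**Proposition 3** (Mählmann [13]) *For every $t$, the graphs with no induced flip of the half-graph of order $t$ and no induced flip of $tP_t$ form a class of bounded shrub-depth.*

We only need to know that bounded shrub-depth implies bounded clique-width [10].

**Proposition 4** [4], [14] *Problem P, possibly with some variables fixed, can be solved in time $g(q)$ times a fixed polynomial, for some function $g$, where $q$ is the clique-width of $G$.*

Indeed, the algorithm of [14] finds a clique-width expression of width bounded in terms of $q$. Feasibility in P is a monadic second-order property of a vertex set in a labeled graph, so the optimization theorem of [4] applies.

## 3 THE STRUCTURE THEOREM

Throughout this section, $G$ is $k$-triangular. We order the diagonal blocks so that a column has ones only in rows of its own block or of later blocks.

An edge of $G[S]$ is *usable* if it lies in a perfect matching of $G[S]$. For example, an edge $rc$ of $G[S]$ is usable if $S-r-c$ is nonsingular. Every perfect matching of a block triangular matrix lies within the diagonal blocks. Therefore:

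> (∗) *If $S$ is nonsingular, then a connected subgraph of $G[S]$ made of usable edges has at most $k$ rows and at most $k$ columns.*

### 3.1 Two local properties.

**Proposition 5** *If $z$ spans the kernel of a submatrix of $A$, then every row of $A$ has at most $2k$ neighbors in the support of $z$. In particular, every vertex has at most $2k$ neighbors on any induced path or hole.*

**Proof.**

1. Let $C$ be the support of $z$, and restrict all rows to $C$. The rows of the submatrix then have rank $|C|-1$. Let $r$ be a row of $A$ with a neighbor in $C$, and let $a_r$ be its restriction.

2. Suppose that $a_rz\ne0$. Let $S$ consist of $C$, of $|C|-1$ independent rows of the submatrix, and of $r$. Then $S$ is nonsingular. By Cramer's rule, so is $S-r-c$ for every $c\in C$. By (∗), $r$ has at most $k$ neighbors in $C$.

3. Suppose that $a_rz=0$. Extend $\{r\}$ by rows of the submatrix to a set $R'$ of $|C|-1$ independent rows. The rows $R'-r$ have a two-dimensional kernel containing $z$. Choose a basis $z',z''$ of it and columns $c',c''\in C$ with $z'_{c'}=z''_{c''}=0$. The supports of $z'$ and $z''$ cover $C$.

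   The set $S=R'\cup(C-c')$ is nonsingular because $z_{c'}\neq0$. The kernel of $A[S-r]$ is spanned by $z'$, so $S-r-c$ is nonsingular whenever $z'_c\ne0$. By (∗), $r$ has at most $k$ neighbors in the support of $z'$. The same holds for $z''$.

4. The columns of an induced path or hole lie on an induced path that begins and ends with a column. Its kernel is spanned by a $\pm1$ vector. This gives the last assertion for rows, and transposition gives it for columns. □

**Proposition 6** *If $G$ is prime and not TU, then every edge lies on a cycle with at most $2k$ vertices.*

**Proof.** Let $rc$ be an edge, where $r$ is the row. Apply Proposition 2(b) to $r,c$, and put
$$Q_1=(J+x+r)\triangle R,\qquad Q_2=(J+y+r)\triangle R.$$
These sets avoid $r$ and $c$, and both $Q_i$ and $Q_i+r+c$ are nonsingular. With $r$ and $c$ placed last, let
$$\theta_i=\det A[Q_i+r+c]\,/\det A[Q_i].$$
By the Schur complement formula, $\theta_1$ is the coefficient of $r$ when the vector $c$ is expressed in the basis $J+x+r$. Likewise, $\theta_2$ is its coefficient in the basis $J+y+r$.

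If $\theta_1=\theta_2$, then $c-\theta_1r$ lies in the spans of both $J+x$ and $J+y$, hence in the span of $J$. This is impossible, because $J+r+c$ is a basis. So $\theta_i\ne1$ for some $i$.

The terms of $\det A[Q_i+r+c]$ that contain the entry $(r,c)$ add up to $\det A[Q_i]\neq0$. Since $\theta_i\neq 1$, there is also a nonzero term without this entry. Thus $G[Q_i+r+c]$ has one perfect matching containing $rc$ and another avoiding it. Their symmetric difference contains a cycle through $rc$, and (∗) applies. □

### 3.2 Holes and induced paths.

In this subsection, $G$ is prime and not TU. Fix a minimal set $T$ such that $A[T]$ is not TU. Then $A[T]$ is square, $|\det A[T]|\ge2$, and all its proper minors are $0$ or $\pm1$. It follows that $G[T]$ is connected and that $A[T]$ has a single diagonal block, so $6\le|T|\le2k$. Since composition preserves total unimodularity, $G[T]$ is prime.

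**Proposition 7** *For every $\delta$ there is a number $\ell(\delta)\ge6$, depending only on $k$ and $\delta$, such that no hole with at least $\ell(\delta)$ vertices comes within distance $\delta$ of $T$.*

**Proof.** Put
$$q=2k+\delta,\quad s=2^q(6kq+1),\quad b=2kq+(4k+1)s,\quad \ell(\delta)=(2k+2)(b+1).$$
Suppose that $H$ is the vertex set of such a hole. We construct an induced subgraph that violates Proposition 6. Call a split $(X,Y)$ of a graph containing $H\cup T$ *separating* if $|X\cap H|\le1$ and $|Y\cap T|\le1$.

1. Let $G_0$ be induced by $H$, $T$ and a shortest path between them. Let $Z=V(G_0)\setminus H$, so that $|Z|\le q$. We claim that $G_0$ has at most $s$ separating splits.

   There are at most $2^q$ choices for the nonempty set $X\cap Z$. Suppose that $X\cap H=\{h\}$. As $G_0$ is connected, some $z\in X\cap Z$ is adjacent to $h$ or to a vertex of $Y$. In the latter case $z$ and $h$ have the same neighbors in $Y$, so $z$ is adjacent to both neighbors of $h$ on the hole. By Proposition 5, at most $2kq$ vertices of $H$ have a neighbor in $Z$. This leaves at most $6kq$ choices for $h$.

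2. For each separating split $(X,Y)$ of $G_0$, choose an edge $x_0y_0$ with $x_0\in X$ and $y_0\in Y$. Take a shortest path from $X-x_0$ to $Y-y_0$ in the digraph $D(x_0,y_0)$ of $G$. It exists by Proposition 1(b). Let $G_1$ be induced by $V(G_0)$ and all these paths.

   By (1), the head of an arc is adjacent to its tail or to $x_0$, so $G_1$ is connected. A separating split of $G_1$ would restrict to one of $G_0$, and the corresponding path would contradict Proposition 1(a). So $G_1$ has no separating split.

3. Consider one of the added paths. An interior vertex other than the last has no arc into $Y$, so its neighbors in $Y$ lie in $N(x_0)$. Apply Proposition 5 to $x_0$ and to the last interior vertex, and recall that $|X\cap H|\le 1$. It follows that at most $4k+1$ vertices of $H$ have a neighbor in the interior of this path.

   Hence at most $b$ vertices of $H$ have a neighbor in $V(G_1)\setminus H$. So the hole has $2k+1$ consecutive vertices of degree two in $G_1$. An edge between two of them lies on no cycle of $G_1$ with at most $2k$ vertices.

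4. Consider pairs $(G',T')$ such that $G'$ is a connected induced subgraph of $G_1$ containing $H$, the set $T'\subseteq V(G')$ induces a copy of $G[T]$, and no split of $G'$ is separating for $H$ and $T'$. The pair $(G_1,T)$ qualifies. Choose one with $G'$ smallest. We claim that $G'$ is prime.

   Suppose that $(X,Y)$ is a split of $G'$. The hole is prime, so we may assume that $|X\cap H|\le1$. Then $|Y\cap T'|\ge2$, and hence $|X\cap T'|\le1$. Choose $x\in X$ with a neighbor in $Y$, taking the vertex of $X\cap H$ if there is one. Let $G''=G[Y+x]$. If $T'$ has a vertex in $X$, that vertex has the same neighbors in $Y$ as $x$, and we replace it by $x$. This gives a copy $T''$ of $T'$ in $G''$.

   A split of $G''$ that is separating for $H$ and $T''$ would extend to a separating split of $G'$, by placing all of $X$ on the side of $x$. So $(G'',T'')$ qualifies and is smaller, a contradiction.

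Thus $G'$ is prime, $k$-triangular and not TU. It contains the edge found in part 3, contrary to Proposition 6. □

**Proposition 8** *There is a number $L$, depending only on $k$, such that a prime $k$-triangular graph that is not TU has no induced path with $L$ vertices.*

**Proof.** Fix an edge $rc$ of $G[T]$, where $r$ is the row, and put $d=\ell(2k)+4k$. In parts 1–4 we show that every vertex is at distance less than $d$ from $r$. Suppose not. Then some edge $r'c'$, where $r'$ is the row, has both ends at distance at least $d-1$ from $r$.

1. By Proposition 2(a), there are bases $J+r+c$ and $J+r'+c'$. Put $K=(J+c+c')\triangle R$. Then $K$ contains $r,c,r',c'$, and the sets $K-r-c'$ and $K-r'-c$ are nonsingular. The independent set $J+c'$ can be completed to a basis by $c$ or by $r$. Hence $K$ or $K-r-c$ is nonsingular. In either case, $G[K]$ has a perfect matching.

   Let $M$ be any perfect matching of $G[K]$, and let $M(v)$ be its edge at $v$. Draw an arc from one edge of $M$ to another if the column of the first is adjacent to the row of the second. Comparing $M$ with a perfect matching of $G[K-r-c']$ gives a directed path from $M(r)$ to $M(c')$. Similarly, there is one from $M(r')$ to $M(c)$. The edges $r'c'$ and $rc$ join these paths into a closed directed walk.

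   If $K$ were nonsingular, this walk would stay in one diagonal block, and $c'$ would be at distance less than $2k$ from $r$. So $K-r-c$ is nonsingular, and we choose $M$ to contain $rc$.

2. The closed walk now gives a walk in $G$ from $c$ through $c'$ to $r$. Its interior visits diagonal blocks of $A[K-r-c]$ in increasing order, entering each at a row and leaving it at a column. Within each block, replace the walk by a shortest path of that block between the same row and column. We obtain a path
$$w_0=c,\ u_1,\ w_1,\ \dots,\ u_m,\ w_m,\ u_{m+1}=r$$
with rows $u_j$ and columns $w_i$, in which $w_i\sim u_j$ implies $i\le j$. Let $u_v$ be the row at which the path enters the block of $c'$. Its distance from $r$ is at least $d-2k$.

3. Form an acyclic digraph on $\{0,\dots,m+1\}$, with an arc $i\to j$ if $i<j$ and $w_i\sim u_j$. A *route* is a directed path from $0$ to $m+1$. It is determined by its set $\pi$ of interior nodes. For $S\subseteq\{1,\dots,m\}$, let
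$$\varphi(S)=\sum_{\text{routes }\pi\subseteq S}(-1)^{|\pi|}.$$
The submatrix on $\{u_i,w_i:i\in S\}$ is triangular with unit diagonal. Expanding its inverse in the Schur complement formula shows that $\varphi(S)$ is, up to sign, the determinant of the submatrix on $\{r,c\}\cup\{u_i,w_i:i\in S\}$.

   Let the *core* of $S$ be the set of nodes, including $0$ and $m+1$, that lie on routes $\pi\subseteq S$. Let $U(S)$ be the corresponding set of vertices of $G$. Every route with $\pi\neq\emptyset$ gives a cycle through $rc$ that alternates with respect to the matching $\{rc\}\cup\{u_iw_i:i\in S\}$. Thus $U(S)$ is connected, and by (∗),
$$\varphi(S)\ne0\ \Longrightarrow\ |U(S)|\le2k. \tag{2}$$

   Since $\{1,\dots,m\}$ is the interior of a route, $\sum_S(-1)^{|S|}\varphi(S)=1$. Hence $\varphi(S)\ne\varphi(S+v)$ for some $S$ not containing $v$. Then $u_v\in U(S+v)$, and (2) forces $\varphi(S+v)=0$. Therefore $\varphi(S)\neq0$ and $|U(S)|\le2k$.

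4. An *ear* is a directed path with both ends in the core of $S$, whose interior is nonempty, lies in $S+v$ and avoids that core. A route in $S+v$ through $v$ contains an ear. Every ear extends to a route by nodes of the core, so every ear contains $v$.

   Take a shortest ear, with interior $i_1<\dots<i_t$. By minimality, $u_{i_1},w_{i_1},\dots,u_{i_t},w_{i_t}$ is an induced path of $G$, and only its two ends have neighbors in $U(S)$. Also $t\ge2$, since $u_{i_1}$ is within distance $2k$ of $r$ and $u_v$ is not.

   Closing this path by a shortest connection through $U(S)$ gives a hole. The hole contains $u_v$ and a vertex at distance less than $2k$ from $r$. So it has more than $d-4k=\ell(2k)$ vertices, contrary to Proposition 7.

5. All vertices are therefore at distance less than $d$ from $r$. By Proposition 7, every hole has fewer than $\ell(d)$ vertices. Put $L=2d(2k+1)(\ell(d)+1)$, and suppose that $\Pi$ is an induced path with $L$ vertices. Its ends are joined by a path $\Pi'$ with at most $2d$ vertices.

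   Mark the vertices of $\Pi$ that lie on $\Pi'$ or have a neighbor on it. By Proposition 5, at most $2d(2k+1)$ vertices are marked, and the ends of $\Pi$ are among them. So some maximal unmarked subpath has at least $\ell(d)$ vertices. The two marked vertices next to it are not on $\Pi'$, but have neighbors on $\Pi'$. A shortest connection between them through $\Pi'$ closes a hole that is too long. □

### 3.3 Half-graphs.

**Proposition 9** *There is a number $h$, depending only on $k$, such that a prime $k$-triangular graph that is not TU has no induced half-graph of order $h$.*

**Proof.** Put $q=2(4k+1)L+2$ and $h=q+k2^q+1$. Suppose that there are rows $r_1,\dots,r_h$ and columns $c_1,\dots,c_h$ with $r_i\sim c_j$ exactly when $j\le i$. Take a shortest path from $r_1$ to $c_h$ in $D(c_1,r_h)$. By (1), it alternates between rows and columns, so we may write it as $\rho_1,\sigma_1,\dots,\rho_p,\sigma_p$.

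1. We first bound $p$. Let $\alpha_i=[\sigma_i\sim r_h]$ and $\gamma_j=[c_1\sim\rho_j]$. Since the path is shortest, (1) gives
$$[\rho_j\sim\sigma_i]=\begin{cases}0&i>j,\\ 1&i=j,\\ 1-\alpha_i\gamma_j&i=j-1,\\ \alpha_i\gamma_j&i<j-1.\end{cases}$$

   We claim that $\sum_i\alpha_i\le4k$. Let $a$ be the first index with $\alpha_a=1$; we may assume that it exists and that $a<p$. For $b\in\{a,a+1\}$, the submatrix with rows $\rho_{b+1},\dots,\rho_p$ and columns $\sigma_b,\dots,\sigma_p$ has a one-dimensional kernel. Let $z^b$ span it, with $z^b_b=1$, and extend $z^b$ by zeros.

   For either vector $z$, put $s_j=\sum_{i<j}\alpha_iz_i$. For $a+1\le j<p$, the equation of row $\rho_{j+1}$ gives
$$\begin{pmatrix}z_{j+1}\\ s_{j+1}\end{pmatrix}=\begin{pmatrix}\alpha_j\gamma_{j+1}-1&-\gamma_{j+1}\\ \alpha_j&1\end{pmatrix}\begin{pmatrix}z_j\\ s_j\end{pmatrix}.$$
This matrix has determinant $2\alpha_j\gamma_{j+1}-1=\pm1$. At $j=a+1$, the pair $(z_j,s_j)$ has second coordinate 1 for $z^a$, and equals $(1,0)$ for $z^{a+1}$. So the two pairs are linearly independent for all $j\ge a+1$. In particular, the supports of $z^a$ and $z^{a+1}$ cover $\sigma_a,\dots,\sigma_p$. Proposition 5, applied to the row $r_h$, proves the claim.

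   A run of consecutive indices with $\alpha_i=0$ gives an induced path of $G$. By Proposition 8, $p\le(4k+1)L$. Hence the set $Z=\{c_1,r_h,\rho_1,\sigma_1,\dots,\rho_p,\sigma_p\}$ has at most $q$ elements.

2. By the pigeonhole principle, there are $k+1$ indices $i$ with $r_i,c_i\notin Z$ for which the sets $X=N(r_i)\cap Z$ and $Y=N(c_i)\cap Z$ do not depend on $i$. These indices differ from $1$ and $h$, so
$$c_1\in X,\quad r_h\in Y,\quad r_1\notin Y,\quad c_h\notin X. \tag{3}$$

   Let $F$ consist of the vertices $r_i,c_i$ with these indices. The matrix $A[F]$ is triangular with unit diagonal and first column $e$, so $e^{\mathsf T}A[F]^{-1}e=1$. Let $A^\circ$ arise from $A[Z]$ by subtracting 1 from every entry in $Y\times X$. For every $Q\subseteq Z$ with equally many rows and columns, the Schur complement formula gives
$$\det A[Q\cup F]=\pm\det A^\circ[Q].$$

   Suppose that $Q$ contains $x\in X$ and $y\in Y$ such that $G[Q-x-y]$ has a perfect matching. For each chosen index $i$, this matching extends to $Q\cup F$ by $xr_i$, $yc_i$ and the edges $r_jc_j$ for the other chosen indices. So $x$ meets $k+1$ usable edges. By (∗), $A^\circ[Q]$ is singular for every such $Q$.

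3. Taking $Q=\{x,y\}$ shows that every vertex of $X$ is adjacent to every vertex of $Y$. So $A^\circ$ is the matrix of the graph $G^\circ$ obtained from $G[Z]$ by deleting these edges.

   There is no path from $X$ to $Y$ in $G^\circ$. Indeed, the vertex set $Q$ of a shortest one would make $A^\circ[Q]$ nonsingular, while its interior would have a perfect matching.

   Let $Z'$ be the set of vertices reachable from $X$ in $G^\circ$. The edges of $G$ between $Z'$ and $Z\setminus Z'$ are exactly those between $X$ and $Y$. By (3), the edges $r_1c_1$ and $r_hc_h$ belong to $G^\circ$, so $r_1,c_1\in Z'$ and $r_h,c_h\notin Z'$. Our directed path from $r_1$ to $c_h$ now contradicts Proposition 1(a). □

### 3.4 Prime graphs.

**Proposition 10** *For every $k$, the prime $k$-triangular graphs that are not TU form a class of bounded shrub-depth. In particular, their clique-width is bounded in terms of $k$.*

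**Proof.** Let $G$ be such a graph, and let $t=\max\{L,h+1,k+1,3\}$. We verify the hypothesis of Proposition 3. As $G$ has no triangle, no layer of an induced flip is paired with itself.

A flip of the half-graph of order $t$ is then that half-graph or its bipartite complement. Both contain a half-graph of order $t-1$, which Proposition 9 excludes.

Consider an induced flip of $tP_t$. By Proposition 8, some pair of layers $i<j$ is complemented. Choose one with $j-i$ smallest, and let $S$ be the union of layers $i,\dots,j$. Let $E$ be the all-ones matrix of order $t$.

If $j=i+1$, then $A[S]=E-I$. This matrix is nonsingular, and its graph has a Hamiltonian cycle.

If $j>i+1$, then $G[S]$ consists of $t$ disjoint paths of length $j-i$, with every first vertex joined to every last vertex. The length is odd because $G$ is bipartite. Traversing the paths one after another gives a Hamiltonian cycle. Eliminating their interior vertices leaves the Schur complement $E+I$ or $E-I$, so $S$ is again nonsingular.

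All edges of a Hamiltonian cycle are usable. As $t>k$, both cases contradict (∗). □

## 4 THE OPTIMIZATION ALGORITHM

We may assume that $G$ is connected. The following step is the reduction of [6], written symmetrically so that neither side needs to be unimodular.

Let $(X,Y)$ be a split whose crossing edges join a set of columns $C'\subseteq X$ to a set of rows $R'\subseteq Y$. Write $x(C')=\sum_{j\in C'}x_j$. Introduce 0-1 variables $y,\bar y$ of weight zero, with the *link* $y+\bar y=1$. Replace $x(C')$ by $y$ in every row of $R'$, and add the row

$$x(C')+\bar y\ \ge\ 1\quad\text{if all rows of }R'\text{ are covering},$$
$$x(C')+\bar y\ =\ 1\quad\text{otherwise}.$$

**Proposition 11** *The feasible solutions of the new system project exactly onto those of the old one.*

**Proof.** In the first case, the new row says $y\le x(C')$. So the modified covering rows imply the original ones. Conversely, an original solution extends by $y=\min\{1,x(C')\}$.

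In the second case, the new row says $y=x(C')$. Every original solution has $x(C')\le1$, because $R'$ contains a packing or partitioning row. □

Apart from the link, the system now falls into two *pieces*. We regard $\bar y$ as an auxiliary column attached to the new row. It is not counted in the graph of its piece, and it accompanies its row in later splits. With this convention, the graphs of both pieces are isomorphic to connected induced subgraphs of $G$. When the step is repeated, the pieces and links form a tree.

**BLOCK ALGORITHM**

**Step 1.** While the graph of some piece has a split, apply the reduction to it.

**Step 2.** If only one piece is left, go to Step 4. Otherwise choose a leaf piece, and let $u+u'=1$ be its link, with $u$ in the leaf. Compute the optimal values $\omega_0$ and $\omega_1$ of the leaf with $u=0$ and with $u=1$.

**Step 3.** If both problems are infeasible, report that P is infeasible and stop. If exactly one is feasible, fix $u'$ accordingly and add its value to the objective. If both are feasible, add $\omega_0u'+\omega_1(1-u')$ to the objective. Delete the leaf and return to Step 2.

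**Step 4.** Solve the last piece. If it is feasible, recover the other variables from the stored solutions of the leaves.

Each problem in Steps 2 and 4 is solved by linear programming if its piece is TU, and by Proposition 4 otherwise.

**Example.** Maximize $3x_1+2x_2+2x_3+x_4-x_5-2x_6$ subject to
$$x_1+x_3\le1,\quad x_2+x_3\le1,\quad x_1+x_2+x_4\le1,$$
$$x_1+x_2+x_5=1,\quad x_4+x_6\ge1,\quad x_5+x_6\ge1.$$
There is a split with $C'=\{1,2\}$. One piece consists of the first two rows and $x_1+x_2+\bar y=1$. Its graph is a 6-cycle, which is not TU. Its optimal value is 3 for $\bar y=0$ and 2 for $\bar y=1$.

The other piece is an 8-cycle, which is TU, and receives the objective $2+y+x_4-x_5-2x_6$. Its optimum is 2, attained at $y=x_6=0$ and $x_4=x_5=1$. This yields $x=(0,0,1,1,1,0)$. □

**Proposition 12** *The block algorithm solves P for every 0-1 matrix $A$. There is a function $f$ such that, if $A$ is $k$-triangular, its running time is at most $f(k)$ times a polynomial in the input length, the polynomial being independent of $k$.*

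**Proof.**

1. Step 1 is valid by Proposition 11. A leaf interacts with the other pieces only through one 0-1 variable, and Step 3 records its best contribution for each value of that variable. So the algorithm is correct.

2. Each reduction preserves the sum of $|V|-2$ over the graphs of the pieces, and creates graphs with at least three vertices. Hence there are at most $|V(G)|$ pieces. At most two problems are solved for each. Up to the recorded constants, the values $\omega_0,\omega_1$ are sums of original weights, so all numbers have polynomial length.

3. After Step 1, the graph of every piece is prime and $k$-triangular. If it is TU, it stays so when the auxiliary unit columns are added, and linear programming gives an integral optimum. Otherwise its clique-width is bounded in terms of $k$, by Proposition 10. The auxiliary columns are pendant vertices and raise the clique-width by at most two. Proposition 4 completes the proof. □

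The algorithm does not need to know $k$, and it does not test $k$-triangularity. The function $f$ obtained in this way is very large, and we have not tried to optimize it.

## 5 OTHER RIGHT-HAND SIDES

Proposition 11 works because a single bit crosses each split. With right-hand side 2, one side of a split can force $x(C')\in\{0,2\}$. The reduction below exploits this choice between one double unit and two single units, in the manner of [12].

**Proposition 13** *It is NP-complete to decide whether $Ax=b$ has a 0-1 solution, even if $A$ is a 3-triangular 0-1 matrix and all entries of $b$ are 1 or 2.*

**Proof.**

1. Take an instance of three-dimensional matching with ground sets $U_1,U_2,U_3$. For each triple $t$, introduce the equations
$$x_t+z_t=1,\qquad x'_t+z_t=1, \tag{4}$$
$$x_t+x'_t+p_t^1+p_t^2=2, \tag{5}$$
$$x_t+x'_t+p_t^3+p_t^4=2. \tag{6}$$
For $i=1,2,3$ and each $u\in U_i$, add $\sum_{t\ni u}p^i_t=1$. Equations (4)–(6) say that $x_t=x'_t=1-z_t$ and that all four $p_t^i$ equal $z_t$. So the system is feasible exactly when there is a perfect three-dimensional matching.

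2. We show that the matrix is 3-triangular. Let $K$ be a diagonal block of order at least two in a finest block triangular form of a nonsingular submatrix. For $0<j<\operatorname{order}(K)$, no $j$ rows of $K$ are supported on $j$ columns, and likewise for the transpose. In particular, every row and column of $K$ has at least two ones.

   Call $t$ *full* if $K$ contains $x_t,x'_t,z_t$ and both rows (4). If $K$ contains $z_t$ or one of the rows (4), then $t$ is full. If $t$ is not full, then $K$ contains at most one of $x_t,x'_t$, since these columns would otherwise be equal.

   For each full $t$, eliminate $z_t$ and $x'_t$ by means of the rows (4). This doubles the column $x_t$ in the remaining rows, and leaves a nonempty nonsingular matrix $K'$. Divide its rows into two classes: the rows (5) with those of $U_3$, and the rows (6) with those of $U_1\cup U_2$. Every column of $K'$ has at most one nonzero entry in each class, and if it has two, they are equal.

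   If every row of $K'$ had at least two nonzero entries, then every column would have exactly two. The two classes would have equal sums, and $K'$ would be singular. So some row of $K'$ has a single nonzero entry. In $K$ this row has at least two ones, so they are in the columns $x_t,x'_t$ of a full $t$. This row and the two rows (4) are supported on $x_t,x'_t,z_t$. Hence $K$ has order three. □

The value 3 is the smallest for which such a result can hold unless $\mathsf{P}=\mathsf{NP}$, since 2-triangular matrices are totally unimodular.
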